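# The Exact Memory-Rate Tradeoff for Caching under Nonuniform Random Demands Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server with $N$ files of equal size and $K$ users with equal caches, whose requests are drawn independently from a common popularity distribution. For uniform popularity and uncoded placement, the minimum average delivery rate has a closed form. We show that the nonuniform case has no efficiently computable counterpart unless P = NP. With $K$, $N$ and the distribution as input, it is #P-hard under Turing reductions even to decide whether any scheme improves on storing the most popular files. It is also #P-hard to decide whether the optimized modified coded caching scheme (MCCS) is optimal. We then give an unconditional bound for linear programs whose constraints do not depend on the popularity and whose costs are polynomial in it. For infinitely many $N$, with suitable $K$ and cache size, such a program needs $2^{\Omega(N/\log N)}$ inequalities to give the exact rate. All these results hold both for uncoded placement and for arbitrary coded placement. They rest on an exact information-theoretic tradeoff, which we obtain for a class of skewed distributions and cache sizes slightly above two files. The same tradeoff shows that, for five users and every even $N\ge16$, the optimal placement can require $N$ file groups. The hard instances are extremely skewed, and our results concern the exact rate, not its approximation.

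## I. Introduction

Caching reduces network traffic by storing content near users before their requests are known. Maddah-Ali and Niesen [1] showed that the stored content can also serve as side information, so that one coded transmission is useful to several users. The basic limit of such a system is its memory-rate tradeoff, the smallest delivery rate for a given cache size.

For equally popular files and uncoded placement, this tradeoff is known [2], [3]. It is attained by the modified coded caching scheme (MCCS) of [3] and is given by a short formula. For nonuniform popularity, a problem introduced in [4], the general results are approximate [5], [6]. Exact results under uncoded placement are available for two files [7] and for two users [8].

Deng and Dong [8] approached the general case through linear programs (LPs). They optimized the MCCS over popularity-first placements and showed that the solution has at most three file groups and can be computed efficiently. They then compared it with an LP lower bound of exponential size, and the gap in their examples was very small. This raises three questions. Can the exact tradeoff be computed efficiently? Can one at least recognize the distributions for which the optimized MCCS is optimal? Would a better LP of moderate size close the gap?

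### A. Contributions

We answer all three questions in the negative, the first two assuming P $\ne$ NP. The answers are the same whether or not the placement is required to be uncoded.

We first characterize the tradeoff exactly for a class of skewed distributions, in which one file receives most requests (Theorem 1). The result holds for all $K\ge2$ and $N\ge3$ and for cache sizes $2\le M\le2+1/(KN)$. The optimal scheme codes subfiles stored at one user together with subfiles stored at $K-1$ users. The converse allows arbitrary coding within and across files.

The rate of this scheme depends on whether a sum of subfile sizes, taken over the requested files, exceeds a threshold. We show that the popularity alone can be tuned so that this comparison decides the optimal placement. It follows that deciding whether any scheme beats conventional caching at $M=5/2$ is #P-hard under Turing reductions (Theorem 2). The same is true of deciding whether the optimized MCCS is optimal (Corollary 1).

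Next, we consider LPs with constraints independent of the popularity and costs polynomial in it, which is the form used in [8]. For infinitely many $N$, with $K=(N-1)/2$ and $M=2+1/(KN)$, an exact LP of this form needs $2^{\Omega(N/\log N)}$ inequalities (Theorem 3). This uses no complexity assumption.

Lastly, we show that the three-group structure does not extend to optimal schemes. For $K=5$ and even $N\ge16$, there are a cache size and an open set of distributions at which all $N$ files must receive different amounts of memory (Theorem 4).

In Theorems 2 and 3, $K$ grows with $N$. In Theorems 2–4, the rate differences involved are exponentially small. Thus, we do not exclude accurate approximations, or exact solutions for fixed $K$ or for particular distributions.

### B. Related Works

For a prescribed delivery scheme, placement optimization under nonuniform popularity has been studied in [8]–[12]. The lower bound for uncoded placement obtained by ordering the requested files is due to [7], building on [2], [3], and was put in LP form in [8]. For two files, the scheme of [7] already codes across subfiles stored at different numbers of users. Our delivery uses the leader construction of [3], and our converse starts from the entropy chain used in [13].

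Hardness results are known for index coding, where the side information is prescribed [14], and for caching in networks whose topology is part of the input [15]. Neither source of difficulty is present here. The network is a single link, the users are identical, and the placement is ours to design.

Our complexity arguments use two ideas from other areas. Gopalan, Nisan and Roughgarden [16] proved that membership in the polytope of Chow parameters is #P-hard, by passing from membership to optimization, and used this to rule out exact characterizations in mechanism design. We follow their approach for a related polytope. Theorem 3 uses the factorization method of Yannakakis [17] and the lower bound of Göös, Jain and Watson [18]. Such bounds have previously been transferred to knapsack polytopes [19]. The new step is to show that these objects occur in the information-theoretic optimum of a caching system.

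### C. Organization and Notations

Section II gives the system model. Sections III and IV present the scheme and the converse, which are combined in Section V. Section VI contains the complexity results, Section VII treats file groups, and Section VIII concludes.

*Notations:* We write $t^+=\max\{t,0\}$ and $x(\mathcal S)=\sum_{n\in\mathcal S}x_n$. The indicator of an event is $\mathbb 1\{\cdot\}$, and the indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$. Bitwise XOR is denoted by $\oplus$. Open sets of distributions are open relative to the probability simplex.

## II. System Model

A server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits, and is connected to $K$ users by a shared error-free link. Each user independently requests file $n$ with probability $p_n$, where $p_1\ge\dots\ge p_N>0$. We write $\mathbf p=(p_1,\dots,p_N)$.

In the placement phase, user $k$ stores a function $Z_k$ of the files, of at most $MF$ bits. The placement is *uncoded* if each $Z_k$ is a fixed subset of the file bits. In the delivery phase, the demand vector $\mathbf d=(d_1,\dots,d_K)$ is revealed and the server sends a message $X_{\mathbf d}$ of $R(\mathbf d)F$ bits. For every $\mathbf d$, user $k$ must recover $W_{d_k}$ from $(Z_k,X_{\mathbf d})$ with error probability tending to zero as $F\to\infty$.

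The average rate is $\bar R=\mathbb E[R(\mathbf d)]$. Let $\bar R^*(M)$ be the infimum of its limiting value over all schemes, and let $\bar R^*_{\rm u}(M)$ be the infimum under uncoded placement. As usual, we neglect the rounding of subfile sizes to whole bits.

Let $\mathcal D$ be the set of distinct requested files. For $m\neq n$, define
$$
\begin{aligned}
\rho_n&=\Pr(n\in\mathcal D)=1-(1-p_n)^K,\\
\rho_{mn}&=\Pr(m,n\in\mathcal D)=\rho_m+\rho_n-1+(1-p_m-p_n)^K .
\end{aligned}\tag{1}
$$

In conventional, or *highest-popularity-first* (HPF), caching, all users fill their caches with the same most popular content. The server sends the missing part of each requested file once. For $2\le M\le3$, the average rate is
$$
\bar R_{\rm HPF}(M)=R_0-(M-2)\rho_3,\qquad R_0\triangleq\sum_{n=3}^N\rho_n. \tag{2}
$$

We also use the following terms from [8]. In an uncoded placement that is symmetric in the users, $a_{n,l}$ is the fraction of file $n$ stored at exactly a given set of $l$ users. The placement is *popularity-first* if $a_{n,l}\ge a_{n+1,l}$ for all $l\ge1$ and $n<N$. The *optimized MCCS* is the MCCS with the best popularity-first placement. Files with the same vector $(a_{n,0},\dots,a_{n,K})$ form a *file group*.

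## III. Cache Placement for Rate Minimization

In this section, we describe a family of schemes and formulate its placement problem. Let $K\ge2$, $N\ge3$ and $\mathcal T=\{3,\dots,N\}$.

### A. Cache Placement

The parameters are $b\in[0,1/K]$ and $\mathbf x\in[0,1/K]^{\mathcal T}$.

- Every user stores all of file 1.
- File 2 contains disjoint subfiles $U_1,\dots,U_K$ of $bF$ bits each. User $k$ stores all of file 2 except $U_k$.
- Each file $n\in\mathcal T$ contains disjoint subfiles $A_{n,1},\dots,A_{n,K}$ of $x_nF$ bits each. User $k$ stores only $A_{n,k}$.

The cache size is $M=2-b+x(\mathcal T)$.

### B. Content Delivery

Suppose that user $k$ requests file 2. It needs only $U_k$, which every other user stores. For each requested $n\in\mathcal T$, the server must send $A_{n,k}$, which user $k$ stores. Different pieces of $U_k$ can therefore be added to these transmissions at no cost.

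**Example.** Let $K=3$, $\mathbf d=(2,3,4)$ and $b=x_3+x_4$. Split $U_1$ into $U_1'$ and $U_1''$, of sizes $x_3F$ and $x_4F$. The messages $A_{3,1}\oplus U_1'$ and $A_{4,1}\oplus U_1''$ deliver all of $U_1$ to user 1, and they still deliver $A_{3,1}$ and $A_{4,1}$ to users 2 and 3.

**Lemma 1.** *List $\mathcal D\cap\mathcal T$ as $n_1,\dots,n_r$ with $x_{n_1}\ge\dots\ge x_{n_r}$. The above placement admits zero-error delivery at rate*
$$
R(\mathbf d)=\sum_{i=1}^r(1-i\,x_{n_i})+\mathbb 1\{2\in\mathcal D\}\big(b-x(\mathcal D\cap\mathcal T)\big)^+ . \tag{3}
$$

*Proof:* See Appendix A. ∎

### C. Cache Placement Optimization

We have $\sum_i i\,x_{n_i}=\sum_i x_{n_i}+\sum_{i<j}\min\{x_{n_i},x_{n_j}\}$. Hence the average of (3) is $R_0+\Psi(b,\mathbf x)$, where
$$
\begin{aligned}
\Psi(b,\mathbf x)\triangleq{}&-\sum_{n\in\mathcal T}\rho_nx_n-\sum_{3\le m<n}\rho_{mn}\min\{x_m,x_n\}\\
&+\mathbb E\Big[\mathbb 1\{2\in\mathcal D\}\big(b-x(\mathcal D\cap\mathcal T)\big)^+\Big].
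\end{aligned}\tag{4}
$$
We use this definition for all nonnegative $(b,\mathbf x)$. Since $\Psi$ is positively homogeneous, we normalize the memory in excess of two files to one and consider
$$
\textbf{Q0:}\qquad \psi\triangleq\min_{b\ge0,\ \mathbf x\ge\mathbf 0}\ \Psi(b,\mathbf x)\quad\text{s.t.}\quad x(\mathcal T)-b=1 .
$$

## IV. Converse Bound for Arbitrary Placement

For any scheme, measure the memory given to file $n$ by
$$
q_n\triangleq\frac1{KF}\sum_{k=1}^KI(W_n;Z_k)\in[0,1]. \tag{5}
$$
Put $b_1=1-q_1$, $b=1-q_2$, $x_n=q_n$ for $n\in\mathcal T$, and $\Delta=M-\sum_nq_n$. The files are independent, so $\Delta\ge0$. By definition,
$$
x(\mathcal T)-b=M-2+b_1-\Delta. \tag{6}
$$

**Lemma 2.** *Let $\kappa\triangleq2\sum_{2\le m<n}\rho_{mn}$. For every $\mathbf p$, every scheme satisfies, as $F\to\infty$,*
$$
\bar R\ \ge\ R_0+\Psi(b,\mathbf x)+p_1^K\,b_1-\kappa\Delta-o(1). \tag{7}
$$

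*Proof:* See Appendix B. ∎

**Remark 1.** Coding across files enters (7) only through $\Delta$, the memory that cannot be attributed to individual files. Its coefficient $\kappa$ involves two simultaneous requests for files other than file 1. Memory spent on file 3 is useful whenever that one file is requested. Thus, when these requests are rare, taking $\Delta>0$ loses more than it gains.

## V. Memory-Rate Tradeoff Characterization

### A. Skewed Popularity

**Definition 1** (Skewed distribution)**.** The distribution $\mathbf p$ is *skewed* if

- S1) $\kappa<\rho_3$ and $\rho_2<p_1^K$;
- S2) $\gamma_n\triangleq\rho_n+\sum_{m=2}^{n-1}\rho_{mn}\le\rho_2$ for all $n\in\mathcal T$.

For example, fix $K$ and the ratios $p_2:\dots:p_N$, with $p_2>p_3$. Then $\mathbf p$ is skewed whenever $p_1$ is close enough to 1.

**Theorem 1.** *Let $K\ge2$ and $N\ge3$, and let $\mathbf p$ be skewed.*

*1) For $2\le M\le2+1/(KN)$,*
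$$\bar R^*(M)=\bar R^*_{\rm u}(M)=R_0+(M-2)\psi .$$

*2) For $2<M<3$, we have $\bar R^*(M)=\bar R_{\rm HPF}(M)$ if and only if $\psi=-\rho_3$. The same holds for $\bar R^*_{\rm u}(M)$.*

*Proof:* Write $t=x(\mathcal T)-b$. Substituting $\min\{x_m,x_n\}=x_n-(x_n-x_m)^+$ and $u^+=u+(-u)^+$ in (4) gives
$$
\begin{aligned}
\Psi={}&-\rho_2t+\sum_{n\in\mathcal T}(\rho_2-\gamma_n)x_n+\sum_{3\le m<n}\rho_{mn}(x_n-x_m)^+\\
&+\mathbb E\Big[\mathbb 1\{2\in\mathcal D\}\big(t-x(\mathcal T\setminus\mathcal D)\big)^+\Big].
\end{aligned}\tag{8}
$$
By S2, $\Psi\ge-\rho_2t$. The point with $x_3=1$ and all other coordinates zero is feasible for **Q0** and has value $-\rho_3$. Hence $-\rho_2\le\psi\le-\rho_3$.

It follows that $\Psi\ge t\psi$ for all nonnegative $(b,\mathbf x)$. For $t>0$ this is homogeneity, and for $t\le0$ we have $\Psi\ge-\rho_2t\ge t\psi$. Using (6), we rewrite (7) as
$$
\bar R\ge R_0+(M-2)\psi+(\Psi-t\psi)+(p_1^K+\psi)b_1+(-\psi-\kappa)\Delta-o(1). \tag{9}
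$$
By S1, the coefficients of $b_1$ and $\Delta$ are positive. Therefore $\bar R^*(M)\ge R_0+(M-2)\psi$ for every $M$.

For achievability, take a feasible point of **Q0**, replace each $x_n$ by $\min\{x_n,1\}$, and reset $b=x(\mathcal T)-1$. The new point is feasible, and no term of (8) increases. Thus, **Q0** has a minimizer with $x_n\le1$ and $b\le N$. For $0\le M-2\le1/(KN)$, multiplying it by $M-2$ gives valid parameters for Lemma 1. This proves part 1.

If $\psi=-\rho_3$, the lower bound equals (2). If $\psi<-\rho_3$, part 1 gives a scheme strictly below the line (2) at cache sizes just above 2. Memory sharing with HPF at cache size 3 then improves on (2) throughout $(2,3)$, with uncoded placement. This proves part 2. ∎

### B. Critical Popularity

We next choose distributions for which the larger terms of **Q0** cancel. From now on, $K\ge3$ and $N\ge K+2$. Let $\mathcal J=\{4,\dots,N\}$, and let $\mathcal F$ be the family of $(K-1)$-element subsets of $\mathcal J$. Set
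$$
B=2^N,\qquad 0<\epsilon\le\epsilon_0\triangleq(2N)^{-4N},\qquad \theta=K!\,\epsilon^K .
$$
For $j\in\mathcal J$, let $\sigma_j=\Pr(2,j\in\mathcal D,\ 3\notin\mathcal D)$. Define $\mathbf c(\mathbf p)=(\alpha,\boldsymbol\beta)$ and the weights $\omega_{\mathcal S}$, $\mathcal S\in\mathcal F$, by
$$
\begin{gathered}
\theta\alpha=\rho_2-\rho_{23}-\rho_3,\qquad
\theta\beta_j=\rho_j+\sum_{m=3}^{j-1}\rho_{mj}+\sigma_j-\rho_3,\\
\theta\omega_{\mathcal S}=\Pr(\mathcal D=\{2\}\cup\mathcal S)=K!\,p_2\prod_{j\in\mathcal S}p_j .
\end{gathered}\tag{10}
$$

**Definition 2** (Critical distribution)**.** The distribution $\mathbf p$ is *critical*, with parameter $\epsilon$, if $|p_n-\epsilon|<6NK\epsilon^2$ for all $n\ge2$, $\ 0<\alpha<2B$, and $|\beta_j|<2B$ for all $j\in\mathcal J$.

Let $\mathcal P$ be the polytope of vectors $\mathbf y=(b,x_4,\dots,x_N)$ satisfying
$$
x_4\ge\dots\ge x_N\ge0,\qquad \sum_{j=4}^{K+1}x_j\le b\le1,\qquad x(\mathcal J)\le1. \tag{11}
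$$
For $\mathbf c=(\alpha,\boldsymbol\beta)$, we use the signed pairing $\langle\mathbf c,\mathbf y\rangle=\sum_{j\in\mathcal J}\beta_jx_j-\alpha b$. Consider
$$
\textbf{Q1:}\qquad\min_{\mathbf y\in\mathcal P}\ g_{\mathbf p}(\mathbf y),\qquad g_{\mathbf p}(\mathbf y)\triangleq\sum_{\mathcal S\in\mathcal F}\omega_{\mathcal S}\big(x(\mathcal S)-b\big)^+-\langle\mathbf c(\mathbf p),\mathbf y\rangle .
$$

**Lemma 3.** *A critical distribution is skewed and satisfies $p_1>\dots>p_N$. Moreover,*
$$
\psi=-\rho_3+\theta\min_{\mathcal P}g_{\mathbf p}. \tag{12}
$$
*The minimizers of **Q0** are exactly those of **Q1**, completed by $x_3=1+b-x(\mathcal J)$.*

The next lemma shows that the linear part of **Q1** can be prescribed through the popularity.

**Lemma 4.** *Let $\hat{\mathbf c}\in[0,B]\times[-B,B]^{\mathcal J}$ and $\delta\in(0,1)$ be rational. In time polynomial in $N$ and their encoding lengths, one can compute a rational critical distribution, with parameter $\epsilon=\delta\epsilon_0$, such that every entry of $\mathbf c(\mathbf p)-\hat{\mathbf c}$ lies in $(0,\delta)$ and $|\omega_{\mathcal S}-1|<\delta$ for all $\mathcal S\in\mathcal F$.*

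*Proof of Lemmas 3 and 4:* See Appendix C. ∎

As $\delta\to0$, the first term of $g_{\mathbf p}$ tends to
$$
h(\mathbf y)\triangleq\sum_{\mathcal S\in\mathcal F}\big(x(\mathcal S)-b\big)^+=\sum_{\mathcal S\in\mathcal F}\langle\mathbf c_{\mathcal S},\mathbf y\rangle^+,\qquad \mathbf c_{\mathcal S}\triangleq(1,\mathbf 1_{\mathcal S}). \tag{13}
$$

**Lemma 5.** *Let $\mathbf c\in(0,B)\times(-B,B)^{\mathcal J}$, and let $\mathbf v$ be a vertex of the polytope $\mathcal Y$ of minimizers of $h-\langle\mathbf c,\cdot\rangle$ over $\mathcal P$. Then $\mathbf v$ is the unique minimizer of **Q1** on a nonempty open set of critical distributions.*

*Proof:* The hyperplanes $x(\mathcal S)=b$ cut $\mathcal P$ into finitely many closed cells, whose vertices we call nodes. Both $h$ and $g_{\mathbf p}$ are affine on each cell. A function with this property attains its minimum at a node, and if only one node attains it, that node is the only minimizer.

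Choose $\mathbf c'$ so that $\mathbf v$ uniquely maximizes $\langle\mathbf c',\cdot\rangle$ over $\mathcal Y$. For small $s>0$, the function $h-\langle\mathbf c+s\mathbf c',\cdot\rangle$ is smaller at $\mathbf v$ than at any node outside $\mathcal Y$ and any other point of $\mathcal Y$. Hence $\mathbf v$ is a node and is strictly better than every other node.

These finitely many strict inequalities survive small changes in the linear term and the weights. Lemma 4, applied with a rational target near $\mathbf c+s\mathbf c'$ and small $\delta$, gives a critical $\mathbf p$ for which they hold for $g_{\mathbf p}$. They and Definition 2 continue to hold near $\mathbf p$. ∎

## VI. Complexity of the Memory-Rate Tradeoff

### A. Encoding a Graph

We use the standard digit encoding of subset sum. Let $\Gamma=(V,E)$ be a nonempty graph without isolated vertices, and set
$$K=|V|+|E|+1,\qquad N=2K+1 .$$
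Create two items $a^+,a^-$ for each $a\in V\cup E$. Choose distinct base-4 digit positions $\iota(a)$, $a\in V\cup E$, and $\iota'(e)$, $e\in E$, from $\{0,\dots,|V|+2|E|-1\}$. For $a\in V\cup E$, $e\in E$ and $u\in V$, assign the weights
$$
w(a^-)=4^{\iota(a)},\qquad w(e^+)=4^{\iota(e)}+4^{\iota'(e)},\qquad w(u^+)=4^{\iota(u)}+\sum_{e\ni u}4^{\iota'(e)} .
$$
There are $N-3$ items, and their weights are distinct. Identify them with $\mathcal J$ so that $w_4>\dots>w_N$. Let $w^\star$ have digit 1 in every position.

At most three items contribute to each digit, so there are no carries. Thus, $w(\mathcal S)=w^\star$ if and only if $\mathcal S$ contains exactly one of $a^+,a^-$ for each $a$, and exactly one of $u^+,v^+,e^+$ for each edge $e=uv$. Such sets belong to $\mathcal F$. They correspond bijectively to the independent sets $\mathcal I=\{u\in V:u^+\in\mathcal S\}$ of $\Gamma$, and we denote them by $\mathcal S_{\mathcal I}$.

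Let $L=w(\mathcal J)$ and $\Lambda=2(N-2)L$. Define $\mathbf y^\circ=(b^\circ,\mathbf x^\circ)$ by
$$
x^\circ_j=\frac{L+w_j}{\Lambda},\qquad b^\circ=\frac{(K-1)L+w^\star}{\Lambda}.
$$
Then $x^\circ(\mathcal J)=1/2$, and any $K-2$ entries of $\mathbf x^\circ$ sum to at most $(K-1)L/\Lambda$. Since $2\le w^\star\le L$, the points $\mathbf y^\circ$ and $\mathbf y^\pm=(b^\circ\pm1/\Lambda,\mathbf x^\circ)$ are interior to $\mathcal P$. For $\mathcal S\in\mathcal F$,
$$
x^\circ(\mathcal S)-b^\circ=\big(w(\mathcal S)-w^\star\big)/\Lambda. \tag{14}
$$
Every integer $t$ satisfies $(t+1)^+-2t^++(t-1)^+=\mathbb 1\{t=0\}$. Therefore,
$$
\Lambda\big[h(\mathbf y^-)-2h(\mathbf y^\circ)+h(\mathbf y^+)\big]=\text{the number of independent sets of }\Gamma. \tag{15}
$$
Computing this number is #P-complete [20]. Excluding isolated vertices does not affect this, since each only doubles the count.

### B. The Optimality of Conventional Caching

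**Theorem 2.** *Given $K$ in unary and a rational distribution $\mathbf p$ in binary, deciding whether $\bar R^*(5/2)=\bar R_{\rm HPF}(5/2)$ is #P-hard under polynomial-time Turing reductions. The same holds for $\bar R^*_{\rm u}$.*

Since (2) is easy to evaluate, it is in particular #P-hard to decide whether the optimal rate is below a given rational number.

The proof uses the following result [21, Theorem 4.3.2 and Corollary 4.3.11]. A *weak membership oracle* for a compact convex set $\mathcal C$ receives a rational point and a rational $\tau>0$. It correctly asserts either that the point is within distance $\tau$ of some point of $\mathcal C$, or that it is within distance $\tau$ of some point outside $\mathcal C$. Suppose that such an oracle is given, together with a ball inside $\mathcal C$ and a ball containing $\mathcal C$. Then the maximum of a rational linear function over $\mathcal C$ can be computed to additive error $\xi$, in time polynomial in the encoding lengths and $\log(1/\xi)$.

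*Proof:* Given $\Gamma$, take $K$ and $N$ as in Section VI-A, and define
$$
\mathcal C=\big\{\mathbf c\in[0,B]^{N-2}:\ \langle\mathbf c,\mathbf y\rangle\le h(\mathbf y)\ \text{ for all }\mathbf y\in\mathcal P\big\}.
$$
This set is compact and convex. It contains the cube $[N,N+1]\times[0,1]^{\mathcal J}$, because $x_j\le b$ on $\mathcal P$. We therefore have explicit inner and outer balls.

By (13), the sum of $\mathbf c_{\mathcal S}$ over any subfamily of $\mathcal F$ lies in $\mathcal C$. Taking the subfamily with $x(\mathcal S)>b$ shows that
$$
\max_{\mathbf c\in\mathcal C}\,\langle\mathbf c,\mathbf y\rangle=h(\mathbf y),\qquad\mathbf y\in\mathcal P. \tag{16}
$$

We now construct a weak membership oracle for $\mathcal C$ from the caching problem. Let $(\hat{\mathbf c},\tau)$ be a query, where we may assume $\tau<1$. If $\hat{\mathbf c}\notin[0,B]^{N-2}$, it is itself outside $\mathcal C$. Otherwise, apply Lemma 4 with $\delta=\tau/(5NB)$ to obtain $\mathbf p$, and put $\mathbf c=\mathbf c(\mathbf p)$. Both $\mathbf c/(1+\delta)$ and $\mathbf c/(1-\delta)$ differ from $\hat{\mathbf c}$ by at most $5B\delta$ in each entry, so both are within distance $\tau$ of $\hat{\mathbf c}$.

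Ask whether HPF is optimal for $(K,\mathbf p)$ at $M=5/2$. By Theorem 1 and (12), in either placement model, it is optimal if $\min_{\mathcal P}g_{\mathbf p}=0$ and is not optimal if $\min_{\mathcal P}g_{\mathbf p}<0$. These are the only cases, since $g_{\mathbf p}(\mathbf 0)=0$.

*Case 1) HPF is optimal:* Then $\langle\mathbf c,\mathbf y\rangle\le(1+\delta)h(\mathbf y)$ on $\mathcal P$. The entries of $\mathbf c$ lie in $[0,B+\delta]$, so $\mathbf c/(1+\delta)\in\mathcal C$.

*Case 2) HPF is not optimal:* Then $\langle\mathbf c,\mathbf y\rangle>(1-\delta)h(\mathbf y)$ for some $\mathbf y\in\mathcal P$, so $\mathbf c/(1-\delta)\notin\mathcal C$.

Each case gives a correct answer to the query. By (16), we can then compute $h(\mathbf y^\circ)$ and $h(\mathbf y^\pm)$ to within $1/(10\Lambda)$, using polynomially many caching instances of polynomial size. Substituting in (15) and rounding gives the number of independent sets of $\Gamma$. ∎

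### C. The Optimality of the MCCS

**Corollary 1.** *For every critical distribution, the optimized MCCS has average rate $\bar R_{\rm HPF}(5/2)$ at $M=5/2$. Hence, with the input and reductions of Theorem 2, it is #P-hard to decide whether the optimized MCCS attains $\bar R^*$, and likewise $\bar R^*_{\rm u}$.*

*Proof:* See Appendix D. ∎

### D. The Size of Exact Linear Programs

**Definition 3** (Exact LP)**.** Fix $(N,K,M)$. An *exact LP of size $s$* consists of a polyhedron $\mathcal Q$ and an objective $\ell_{\mathbf p}(\mathbf z)$ with the following properties:

- $\mathcal Q$ does not depend on $\mathbf p$, and is defined by $s$ inequalities and any number of equations;
- $\ell_{\mathbf p}(\mathbf z)$ is affine in $\mathbf z$, with coefficients that are polynomials in $\mathbf p$;
- $\min_{\mathcal Q}\ell_{\mathbf p}=\bar R^*(M)$ whenever $p_1>\dots>p_N>0$.

The LPs **P1**, **P2** and **P3** of [8], with **P1** in epigraph form, have the first two properties. We place no restriction on the meaning of the variables, the degrees of the polynomials, or the time needed to compute the coefficients.

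**Theorem 3.** *For infinitely many $N$, with $K=(N-1)/2$ and $M=2+1/(KN)$, every exact LP has size $2^{\Omega(N/\log N)}$. The same holds with $\bar R^*_{\rm u}$ in place of $\bar R^*$.*

*Proof:* See Appendix E. ∎

**Remark 2.** The proof uses exactness only on critical distributions. On these, Theorem 1 and the epigraph form of **Q0** give the exact rate with $O(2^N)$ inequalities. For this class, the exponent in Theorem 3 is therefore tight up to the logarithmic factor.

## VII. Optimal Cache Placement: File Groups

The optimized MCCS needs at most three file groups [8]. Once the placement and delivery are unrestricted, every file may need its own group.

**Theorem 4.** *Let $K=5$, let $N\ge16$ be even, and let $M=2+1/(5N)$. There is a nonempty open set of distributions with the following property. Along any sequence of schemes whose average rate tends to $\bar R^*(M)=\bar R_{\rm u}^*(M)$, the quantities $q_1,\dots,q_N$ in (5) converge to $N$ distinct limits. In particular, every optimal uncoded placement $\{a_{n,l}\}$ has $N$ file groups.*

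*Proof:* See Appendix F. ∎

## VIII. Conclusion

We determined the information-theoretic memory-rate tradeoff for skewed distributions at cache sizes slightly above two files, and showed that it contains a counting problem. As a result, deciding the exact optimality of conventional caching or of the optimized MCCS is #P-hard. LPs with fixed constraints and polynomial costs need nearly exponential size to be exact. These conclusions hold with equal file sizes, equal caches and identical users, with or without coded placement.

Our instances require a growing number of users and exponentially fine precision. We have not determined whether the tradeoff can be approximated within a factor $1+\xi$ in polynomial time for every fixed $\xi>0$.

## Appendix A: Proof of Lemma 1

The server first sends the uncached part of each file $n_i$, at total rate $\sum_i(1-Kx_{n_i})$. Choose a leader $k_i$ among the users requesting $n_i$.

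*Files in $\mathcal T$.* We apply the leader construction of [3] separately to each bit position $t\ge1$. Call user $j$ *active* if $d_j\in\mathcal T$ and $x_{d_j}F\ge t$. Let $a_t(j,k)$ be bit $t$ of $A_{d_j,k}$ if $j$ is active, and zero otherwise. Define
$$Y_t(j,k)=a_t(j,k)\oplus a_t(k,j),$$
so that $Y_t(j,j)=0$. The server sends $Y_t(j,k)$ for each pair of distinct users that contains an active leader. The active leaders are $k_1,\dots,k_s$ for some $s$, so there are $\sum_{i\le s}(K-i)$ such pairs. Summing over $t$ gives rate $\sum_i(K-i)x_{n_i}$.

Let $j$ be active, with leader $j'$. If $k$ is inactive, then $Y_t(j,k)=Y_t(j',k)$. If $k$ is active, with leader $k'$, then
$$
Y_t(j,k)=Y_t(j',k)\oplus Y_t(j,k')\oplus Y_t(j',k').
$$
Thus, user $j$ obtains every $Y_t(j,k)$. It knows $a_t(k,j)$ from its cache, and so recovers $a_t(j,k)$. The rate so far is the first sum in (3).

*File 2.* Suppose $d_k=2$. The transmitted bits $Y_t(k_i,k)$ are exactly the bits of $A_{n_1,k},\dots,A_{n_r,k}$. There are $x(\mathcal D\cap\mathcal T)F$ of them, and user $k$ stores them all. XOR distinct bits of $U_k$ onto these transmissions, until either the bits or the transmissions run out. User $k$ recovers the added bits, and every other user can remove them. Different users requesting file 2 use disjoint transmissions.

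Each such user still needs $(b-x(\mathcal D\cap\mathcal T))^+F$ bits, which all other users store. A single XOR of these remainders serves them all. ∎

## Appendix B: Proof of Lemma 2

Fix $\mathbf d$ and users $k_1,\dots,k_r$ requesting distinct files $n_1,\dots,n_r$. Write $Z^i=(Z_{k_1},\dots,Z_{k_i})$ and $W^i=(W_{n_1},\dots,W_{n_i})$. By Fano's inequality,
$$
\begin{aligned}
H(X_{\mathbf d}\mid Z^{i-1},W^{i-1})&\ge H(X_{\mathbf d}\mid Z^i,W^{i-1})\\
&\ge H(W_{n_i}\mid Z^i,W^{i-1})+H(X_{\mathbf d}\mid Z^i,W^i)-o(F).
\end{aligned}
$$
Summing over $i$, as in [13], gives
$$
R(\mathbf d)F\ge\sum_{i=1}^rH(W_{n_i}\mid Z^i,W^{i-1})-o(F). \tag{17}
$$

Let $q_{n,k}=I(W_n;Z_k)/F$ and $\Delta_k=M-\sum_nq_{n,k}$. Let $W_{-n}$ denote all files other than $W_n$. By independence of the files,
$$
H(Z_k\mid W_{-n})\le MF-\sum_{m\ne n}I(W_m;Z_k)=(q_{n,k}+\Delta_k)F .
$$
The first term of (17) equals $(1-q_{n_1,k_1})F$. For $i\ge2$, the $i$th term is at least
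$$
H(W_{n_i}\mid Z^i,W_{-n_i})\ge F-H(Z^i\mid W_{-n_i})\ge F-F\sum_{j\le i}(q_{n_i,k_j}+\Delta_{k_j}).
$$

Let $\tilde R(\mathbf d)$ be the mean of $R$ over the $K!$ relabelings of the users in $\mathbf d$. The requests are i.i.d., so $\mathbb E[\tilde R(\mathbf d)]=\bar R$. Under a uniform relabeling, each $k_j$ is uniform over the users. Hence
$$
\tilde R(\mathbf d)\ge\sum_{i=1}^r(1-i\,q_{n_i})-r(r-1)\Delta-o(1), \tag{18}
$$
where we used $\sum_{i=2}^ri\le r(r-1)$.

Apply (18) to the files of $\mathcal D\cap\mathcal T$, in decreasing order of $x_n$. If $2\in\mathcal D$, apply it also to the same list with file 2 placed first. This changes the sum by $b-x(\mathcal D\cap\mathcal T)$. Taking the better bound shows that $\tilde R(\mathbf d)$ is at least the right side of (3) minus $r_0(r_0-1)\Delta+o(1)$, where $r_0=|\mathcal D\setminus\{1\}|$.

If $\mathcal D=\{1\}$, this bound is zero, and we use instead $\tilde R(\mathbf d)\ge b_1-o(1)$, which also follows from (18). Since $\mathbb E[r_0(r_0-1)]=\kappa$, taking expectations gives (7). ∎

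## Appendix C: Proof of Lemmas 3 and 4

Suppose $|p_n-\epsilon|<6NK\epsilon^2$ for all $n\ge2$. Then $\epsilon/2\le p_n\le2\epsilon$ for $n\ge2$, and $p_1\ge1/2$. For distinct $m,n\ge2$,
$$
0\le Kp_n-\rho_n\le2K^2\epsilon^2,\qquad\rho_{mn}\le4K^2\epsilon^2. \tag{19}
$$
Any demand vector in which some user requests file 1 has probability at least $\mu\triangleq2^{-K}\epsilon^{K-1}$. Since $2^{K+2}NB\,K!\le(2N)^{2N}<1/\epsilon$ and $K\ge3$,
$$
4NB\theta<\mu\le\epsilon^2. \tag{20}
$$

### 1) Proof of Lemma 3

*Ordering.* Clearly $p_1>p_2$, and $\alpha>0$ gives $p_2>p_3$. If $p_4\ge p_3$, then $\theta\beta_4\ge\rho_{34}\ge\mu$. If $p_{j+1}\ge p_j$ for some $j\ge4$, a termwise comparison in (10) gives $\theta(\beta_{j+1}-\beta_j)\ge\rho_{j,j+1}\ge\mu$. By (20), both contradict Definition 2.

*Skewness.* By (19), $\kappa\le4N^2K^2\epsilon^2<\epsilon/2\le\rho_3$ and $\rho_2\le2K\epsilon<1-2KN\epsilon\le p_1^K$. This is S1. For S2, we have $\rho_2-\gamma_3=\theta\alpha>0$, and for $j\in\mathcal J$,
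$$
\rho_2-\gamma_j=\theta(\alpha-\beta_j)+\Pr(2,3\in\mathcal D,\ j\notin\mathcal D)\ge\mu-2B\theta>0 .
$$

*Reduction to **Q1**.* Take a feasible point of **Q0**, and let $\mathbf y=(b,x_4,\dots,x_N)$. Add $\rho_3=\rho_3(x(\mathcal T)-b)$ to (4). Substitute $\min\{x_m,x_j\}=x_j-(x_j-x_m)^+$, and use $u^+=u+(-u)^+$ on the event $\{2\in\mathcal D,\,3\notin\mathcal D\}$. This gives
$$
\Psi+\rho_3=\theta g_{\mathbf p}(\mathbf y)+\Pi,
$$
where
$$
\begin{aligned}
\Pi={}&\sum_{3\le m<j}\rho_{mj}(x_j-x_m)^+\\
&+\sum_{\mathcal S\subseteq\mathcal J,\ |\mathcal S|\le K-2}\Pr\big(\mathcal D\setminus\{1\}=\{2\}\cup\mathcal S\big)\big(x(\mathcal S)-b\big)^+\\
&+\mathbb E\Big[\mathbb 1\{2,3\in\mathcal D\}\big(b-x(\mathcal D\cap\mathcal T)\big)^+\Big].
\end{aligned}
$$
The constraint of **Q0** says that $b-x_3=x(\mathcal J)-1$. Every $\mathbf y\in\mathcal P$ therefore extends to a feasible point with $x_3\ge b\ge x_4$, and $\Pi=0$ there. This proves "$\le$" in (12).

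For the other direction, let $\nu$ be the largest of the following numbers:

- zero;
- $x_j-x_m$, for $4\le m<j$;
- $x(\mathcal S)-b$, for $\mathcal S\subseteq\mathcal J$ with $|\mathcal S|=K-2$;
- $x(\mathcal J)-1$.

The positive part of each violation occurs in $\Pi$ with coefficient at least $\mu$. For the last one, use the event $\mathcal D=\{1,2,3\}$. Hence $\Pi\ge\mu\nu$.

Define $\mathbf y'$ by
$$
b'=\min\{b,1\},\qquad x_j'=\Big(\min_{4\le m\le j}x_m-\nu\Big)^+ .
$$
The entries $x'_j$ are nonincreasing, and $0\le x_j-x'_j\le2\nu$. Also, $x'(\mathcal S)\le(x(\mathcal S)-\nu)^+$ for every $\mathcal S\subseteq\mathcal J$. It follows that $\mathbf y'\in\mathcal P$.

In passing from $\mathbf y$ to $\mathbf y'$, no term $(x(\mathcal S)-b)^+$ increases. Indeed, either $b'=b$, or $b'=1\ge x'(\mathcal S)$. The term $-\sum_j\beta_jx_j$ increases by at most $4NB\nu$. Consequently,
$$
\Psi+\rho_3\ge\theta g_{\mathbf p}(\mathbf y')+(\mu-4NB\theta)\nu+\theta\alpha(b-b').
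$$
By (20) and $\alpha>0$, this proves (12). It also shows that a minimizer of **Q0** has $\nu=0$ and $b\le1$, that is, $\mathbf y\in\mathcal P$. ∎

### 2) Proof of Lemma 4

Set $p_3=\epsilon$. By inclusion-exclusion, $\theta\alpha$ is an explicit polynomial in $p_2,p_3$, and $\theta\beta_j$ is an explicit polynomial in $p_2,\dots,p_j$. We can thus choose $p_2,p_4,\dots,p_N$ in this order, without changing the entries of $\mathbf c(\mathbf p)$ already fixed. Each is chosen in $[\epsilon-5NK\epsilon^2,\ \epsilon+5NK\epsilon^2]$, and $p_1$ takes the remaining probability.

By (19) and $\sigma_j\le\rho_{2j}$,
$$
|\theta\alpha-K(p_2-\epsilon)|\le4NK^2\epsilon^2,\qquad|\theta\beta_j-K(p_j-\epsilon)|\le4NK^2\epsilon^2 .
$$
At each step, we aim at $\theta(\hat c+\delta/2)$, where $\hat c$ is the corresponding entry of $\hat{\mathbf c}$. By (20), this target has absolute value below $\epsilon^2$. It therefore lies between the values of the polynomial at the two endpoints of the interval.

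Moving probability mass $t$ between two files changes the probability of any event by at most $Kt$. Hence the polynomial is $NK$-Lipschitz in the current variable. Bisection reaches an error below $\theta\delta/2$ in $O(\log(NK/(\theta\delta)))$ steps. This number of steps is polynomial in $N$ and $\log(1/\delta)$, and all the rationals involved have polynomial length.

The resulting distribution satisfies Definition 2. Finally, $|\omega_{\mathcal S}-1|\le(1+5NK\epsilon)^K-1\le10NK^2\epsilon<\delta$. ∎

## Appendix D: Proof of Corollary 1

At $M=5/2$, the HPF placement has $a_{1,K}=a_{2,K}=1$ and $a_{3,K}=1/2$, with everything else uncached. It is popularity-first, and the MCCS sends each missing part once. Thus, the optimized MCCS has rate at most $\bar R_{\rm HPF}(5/2)$.

Conversely, consider any popularity-first placement. Every bit of file 1 that is not stored at all users is missing from at least one cache. Hence, for each $n$,
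$$
\sum_{l=1}^{K-1}\binom Kl a_{n,l}\le\sum_{l=1}^{K-1}\binom Kl a_{1,l}\le K(1-q_1).
$$
Since $a_{n,K}\le q_n$, we obtain $a_{n,0}\ge1-q_n-K(1-q_1)$.

Any delivery needs rate at least $\sum_{n\in\mathcal D\setminus\{1\}}a_{n,0}$, and at least $1-q_1$ when $\mathcal D=\{1\}$. Therefore,
$$
\bar R\ge\Big(p_1^K-K\sum_{n\ge2}\rho_n\Big)(1-q_1)+\sum_{n\ge2}\rho_n(1-q_n).
$$
The first coefficient is at least $1-2KN\epsilon-2K^2N\epsilon>\rho_2$. Subject to $0\le q_n\le1$ and $\sum_nq_n\le5/2$, the right side is thus minimized at $q_1=q_2=1$, $q_3=1/2$. There it equals $\bar R_{\rm HPF}(5/2)$.

The reduction in Theorem 2 uses only critical distributions, so the hardness claim follows. ∎

## Appendix E: Proof of Theorem 3

The independent set polytope of $\Gamma$ is the convex hull of the vectors $\mathbf 1_{\mathcal I}$. Its *slack matrix* has a row for each independent set $\mathcal I$ and a column for each facet inequality $\sum_{u\in V}f_u\zeta_u\le f_0$. The corresponding entry is $f_0-f(\mathcal I)$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

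By [18, Theorem 1 and Fact 2], there is an infinite family of bounded-degree graphs whose slack matrices have nonnegative rank $2^{\Omega(|V|/\log|V|)}$. We may delete isolated vertices, since each accounts for at most two in this rank. Encode such a graph as in Section VI-A, so that $N=\Theta(|V|)$. Given an exact LP of size $s$, we show that the nonnegative rank is at most $s$.

Put $\eta=1/(KN)$ and $M=2+\eta$. For $\mathbf y\in\mathcal P$, define
$$R_{\mathbf y}(\mathbf p)=\bar R_{\rm HPF}(M)+\eta\,\theta g_{\mathbf p}(\mathbf y).$$
By (2) and (10), this is a polynomial in $\mathbf p$ that does not depend on $\epsilon$. By Theorem 1 and Lemma 3, every critical $\mathbf p$ satisfies
$$
\bar R^*(M)=\bar R_{\rm u}^*(M)=\min_{\mathbf y\in\mathcal P}R_{\mathbf y}(\mathbf p). \tag{21}
$$

### 1) Placements give points of the LP

Let $\mathbf c^\circ$ be the sum of $\mathbf c_{\mathcal S}$ over $\mathcal S\in\mathcal F$ with $w(\mathcal S)>w^\star$. The set of all items $a^+$ is one such $\mathcal S$, so $\mathbf c^\circ$ lies in the range allowed by Lemma 5. We have
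$$
h(\mathbf y)-\langle\mathbf c^\circ,\mathbf y\rangle=\sum_{w(\mathcal S)>w^\star}\big(b-x(\mathcal S)\big)^++\sum_{w(\mathcal S)\le w^\star}\big(x(\mathcal S)-b\big)^+ .
$$
Let $\mathcal Y\subseteq\mathcal P$ be the zero set of this function. It contains $\mathbf y^\circ$ by (14). No difference $x(\mathcal S)-b$ changes sign on $\mathcal Y$, so $R_{\mathbf y}(\mathbf p)$ is affine in $\mathbf y\in\mathcal Y$.

Pick one point from each minimal face of $\mathcal Q$. This gives a finite set $\mathcal Z$ that contains a minimizer of every affine function bounded below on $\mathcal Q$.

Let $\mathbf v$ be a vertex of $\mathcal Y$. By Lemma 5 and (21), $\min_{\mathcal Q}\ell_{\mathbf p}=R_{\mathbf v}(\mathbf p)$ on a nonempty open set. The polynomial
$$\prod_{\mathbf z\in\mathcal Z}\big(\ell_{\mathbf p}(\mathbf z)-R_{\mathbf v}(\mathbf p)\big)$$
in $p_2,\dots,p_N$ vanishes on that set. Hence one of its factors is identically zero. Taking convex combinations over the vertices, we find for each $\mathbf y\in\mathcal Y$ a point $\mathbf z(\mathbf y)\in\mathcal Q$ such that
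$$
\ell_{\mathbf p}(\mathbf z(\mathbf y))=R_{\mathbf y}(\mathbf p)\quad\text{for all }\mathbf p. \tag{22}
$$

### 2) The slack matrix as a limit

For each facet $f$, form $\mathbf y^f$ from $\mathbf y^\circ$ by adding $tf_0$ to $b$ and $tf_u$ to the entry of item $u^+$, for each $u\in V$. At $\mathbf y^f$,
$$b-x(\mathcal S_{\mathcal I})=t\big(f_0-f(\mathcal I)\big).$$
Fix $t>0$ small enough that every $\mathbf y^f$ lies in $\mathcal P$ and the nonzero quantities in (14) keep their signs. Then every $\mathbf y^f$ lies in $\mathcal Y$.

For each independent set $\mathcal I$, apply Lemma 4 with target $\mathbf c^\circ+\mathbf c_{\mathcal S_{\mathcal I}}$ and accuracy $\delta$, and call the result $\mathbf p^{\mathcal I}$. As $\delta\to0$, the function $g_{\mathbf p^{\mathcal I}}$ tends uniformly on $\mathcal P$ to $h-\langle\mathbf c^\circ+\mathbf c_{\mathcal S_{\mathcal I}},\cdot\rangle$. This limit is nonnegative by (13), vanishes at the origin, and equals $b-x(\mathcal S_{\mathcal I})$ on $\mathcal Y$. By (21) and (22),
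$$
G_{\mathcal I,f}\triangleq\frac{\ell_{\mathbf p^{\mathcal I}}(\mathbf z(\mathbf y^f))-\min_{\mathcal Q}\ell_{\mathbf p^{\mathcal I}}}{t\eta\theta}
=\frac{g_{\mathbf p^{\mathcal I}}(\mathbf y^f)-\min_{\mathcal P}g_{\mathbf p^{\mathcal I}}}{t}\ \longrightarrow\ f_0-f(\mathcal I).
$$

### 3) Factorization

By LP duality, the function $\ell_{\mathbf p}-\min_{\mathcal Q}\ell_{\mathbf p}$ is, on $\mathcal Q$, a nonnegative combination of the slacks of the $s$ inequalities. The multipliers depend only on $\mathbf p$, and the slacks depend only on $\mathbf z$. Thus, $G$ is a sum of $s$ nonnegative matrices of rank at most one.

Each summand is entrywise bounded by $G$, so the summands converge along a subsequence as $\delta\to0$. Their limits are nonnegative, have rank at most one, and sum to the slack matrix. Its nonnegative rank is therefore at most $s$. ∎

## Appendix F: Proof of Theorem 4

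Write $N=2r+4$ with $r\ge6$, and label $j\in\mathcal J$ by $w_j=r+4-j\in\{-r,\dots,r\}$. Here $\mathcal F$ consists of the 4-element subsets of $\mathcal J$. Let
$$\mathbf c=\sum_{w(\mathcal S)>0}\mathbf c_{\mathcal S}+\frac12\sum_{w(\mathcal S)=0}\mathbf c_{\mathcal S}.$$
Then $h(\mathbf y)-\langle\mathbf c,\mathbf y\rangle$ equals
$$
\sum_{w(\mathcal S)>0}\big(b-x(\mathcal S)\big)^++\sum_{w(\mathcal S)<0}\big(x(\mathcal S)-b\big)^++\frac12\sum_{w(\mathcal S)=0}|x(\mathcal S)-b| .
$$
Its zero set $\mathcal Y$ in $\mathcal P$ contains the point $\mathbf v$ given by
$$
b=\frac4{2r+1},\qquad x_j=\frac1{2r+1}\Big(1+\frac{w_j}{3r-3}\Big).
$$

We claim that $\mathbf v$ is a vertex of $\mathcal Y$. Take $\mathbf y\in\mathcal Y$, and write $\chi_i$ for its entry $x_j$ with label $i$. Choose labels $i\notin\{0,r\}$ and $i'\notin\{0,-r\}$. The lists
$$(i,\,-i,\,i',\,-i')\qquad\text{and}\qquad(i+1,\,-i,\,i'-1,\,-i')$$
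both sum to zero. Each has four distinct elements unless $i'\in\{i,-i,i+2,-i-1,1-i\}$. Outside these exceptions, both corresponding sets have $x(\mathcal S)=b$, so
$$\chi_{i+1}-\chi_i=\chi_{i'}-\chi_{i'-1}.$$

There are $2r-1\ge11$ choices for each of $i$ and $i'$, and each choice excludes at most five choices of the other. Hence any two values of $i$ share an allowed $i'$, and every $i'$ is allowed for some $i$. All consecutive differences are therefore equal, and $x_j=b/4+sw_j$ for some $s$.

The constraints (11) now give $b\le4/(2r+1)$ and $s\le b/(12r-12)$. Thus, $\mathbf v$ is the unique maximizer of $x_4=b/4+sr$ over $\mathcal Y$, which proves the claim.

By Lemmas 3 and 5, on a nonempty open set of critical distributions, the unique minimizer of **Q0** is $\mathbf v$ completed by $x_3=b$. Let $\eta=M-2$. Along an optimal sequence of schemes, the three nonnegative terms following $R_0+(M-2)\psi$ in (9) tend to zero. So $b_1\to0$ and $\Delta\to0$. By (6) and continuity of $\Psi$, every limit point of $(1-q_2,q_3,\dots,q_N)$ is $\eta$ times this minimizer. With $b$ and $x_j$ denoting the entries of $\mathbf v$, the limits of $q_1,\dots,q_N$ are
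$$1>1-\eta b>\eta b>\eta x_4>\dots>\eta x_N .$$
Files in the same group have the same $q_n$, so there are $N$ groups. ∎
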